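# An Asymptotically Sharp Bound on the Gap Between the Irrepresentable Conditions of the Dantzig Selector and the Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Irrepresentable Conditions of Gai, Zhu and Lin (2013) for the Dantzig selector involve an auxiliary index set that has no counterpart for the Lasso. We determine how much this freedom can gain. For every design with $p$ columns, at most a fraction $q/\{2(p-q+1)\}$ of the signed models of size $q$ satisfy the Dantzig conditions but not the Lasso condition. The same bound holds in the opposite direction. We construct standardized designs that attain both bounds at once, up to a factor $1+o(1)$, when $q\to\infty$, $q/p\to0$ and $n\ge\min\{p+2,\,256q^4\log p+6\}$. We also compare the estimators in finite samples. For errors with a symmetric density, and outside an equally small fraction of models, if the Lasso recovers the signs with probability above $1/2$, then the Dantzig selector equals it whenever it does so. A converse, up to a vanishing slack, holds for standardized designs and Gaussian errors when $q/p\to0$ and $\lambda\gg\sigma\sqrt{nq\log p}$.

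*Key words and phrases:* Dantzig selector, Irrepresentable Conditions, Lasso, random support, sign consistency.

## 1. Introduction

The Lasso (Tibshirani (1996)) and the Dantzig selector (Candès and Tao (2007)) are two standard convex methods of variable selection. Whether either finds the true model depends on the correlations among the predictors. For the Lasso, the relevant requirement is the Irrepresentable Condition of Zhao and Yu (2006). For the Dantzig selector, Gai, Zhu and Lin (2013) gave a pair of conditions involving a second index set $E$, the support of the dual solution, which may differ from the true model. They concluded that the two methods rely on different correlation structures and should be regarded as equivalent only in special situations.

The equivalence results that we know of do need special assumptions. Meinshausen, Rocha and Yu (2007) showed that the two solution paths coincide when $n\ge p$ and the inverse Gram matrix is diagonally dominant. James, Radchenko and Lv (2009) and Asif and Romberg (2010) gave further sufficient conditions for equal solutions. Bickel, Ritov and Tsybakov (2009) obtained parallel error bounds under restricted eigenvalue conditions, and Lounici (2008) proved sign consistency of both thresholded estimators under a coherence condition. These results leave open the possibility that, on some strongly correlated design, the freedom to choose $E$ covers many more sparse models than the Lasso does.

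We show that this cannot happen. With no assumption on the design, the two sets of conditions disagree on at most a fraction $q/(p-q+1)$ of the signed models of size $q$. The proportion of models that satisfy the Lasso condition is, up to boundary cases, the irrepresentability curve of Tardivel and Bogdan (2018). Our result says that the Dantzig selector has the same curve, up to $O(q/p)$, on every design. We also construct designs on which the disagreement is $(1+o(1))q/p$ as $q\to\infty$ and $q/p\to0$, so the constant cannot be improved.

The upper bound rests on two facts. The Dantzig conditions can improve on the Lasso condition only if some true coefficient is overestimated in absolute value. Such a coefficient can be deleted from the model and then identified from what remains, so overestimation must be rare. The counting is in the spirit of the sampling lemma of Gärtner and Welzl (2001), and the deletion step resembles the elimination argument of Candès, Li, Ma and Wright (2011).

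Section 2 states the bound, its sharpness, and its finite-sample consequences. Section 3 works out two small examples, and Section 4 lists what remains open. All proofs are in the Appendix.

## 2. Irrepresentable Conditions and Their Comparison

Consider the model $y=\mathbf X\beta+\varepsilon$, with a fixed $n\times p$ design $\mathbf X=(X^1,\dots,X^p)$, and put $C=\mathbf X^\top\mathbf X/n$. We call the design *standardized* if its columns are centered and $C_{jj}=1$. This is assumed only where stated. For $\lambda>0$, the Dantzig selector and the Lasso solve, respectively,

$$\min_b\|b\|_1\quad\text{s.t.}\quad\|\mathbf X^\top(y-\mathbf Xb)\|_\infty\le\lambda, \tag{2.1}$$

$$\min_b\ \tfrac12\|y-\mathbf Xb\|_2^2+\lambda\|b\|_1. \tag{2.2}$$

A *signed model* is a vector $s\in\{-1,0,1\}^p$. We write $T$ for its support and $\bar T$ for the complement of $T$, and take $\operatorname{sign}(0)=0$. The set $\mathcal S_q$ of signed models with $|T|=q$ has $N_q=2^q\binom pq$ elements. Throughout, $2\le q<p$ and

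$$\Delta=\frac{N_{q-1}}{N_q}=\frac{q}{2(p-q+1)}.$$

**Lasso condition.** Let $\omega(s)=\|C_{\bar T,T}C_{T,T}^{-1}s_T\|_\infty$, with $\omega(s)=\infty$ if $C_{T,T}$ is singular. The condition is $\omega(s)<1$. Let $\mathcal L_q$ be the set of $s\in\mathcal S_q$ that satisfy it.

**Dantzig conditions.** For a set $E$ with $|E|=|T|$ and $C_{T,E}$ invertible, define $\mu,h\in\mathbb R^p$ by

$$\mu_E=C_{T,E}^{-1}s_T,\quad\mu_{\bar E}=0,\qquad h_T=C_{E,T}^{-1}\operatorname{sign}(\mu_E),\quad h_{\bar T}=0. \tag{2.3}$$

Call $E$ *admissible* for $s$ if

$$|(C\mu)_j|<1\quad\text{for all } j\notin T, \tag{2.4}$$

$$|(Ch)_j|<1\quad\text{for all } j\notin E. \tag{2.5}$$

Let $\mathcal D_q$ be the set of $s\in\mathcal S_q$ that have an admissible $E$.

These are the Weak Irrepresentable Conditions (2.14) and (2.15) of Gai, Zhu and Lin (2013). For a given $C$, they are equivalent to the Irrepresentable Conditions of that paper with some margin $\eta>0$.

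**Definition 1.** A model $s\in\mathcal L_q$ is *regular* if $\operatorname{sign}(C_{T,T}^{-1}s_T)=s_T$. The set of regular models is $\mathcal R_q$.

For a regular model, $E=T$ gives $\mu=h$, and both (2.4) and (2.5) become the Lasso condition, with the same margin. Hence $\mathcal R_q\subset\mathcal D_q\cap\mathcal L_q$.

Our main tool applies to any $\ell_1$ method. Put

$$F_s(h)=-s^\top h+\|h_{\bar T}\|_1 .$$

If $\operatorname{sign}(\beta)=s$, then $F_s(h)=\|\beta-h\|_1-\|\beta\|_1$ for small $h$. This local form of the penalty is familiar from Knight and Fu (2000) and Dicker and Lin (2013). Given $\Psi:\mathbb R^p\to\mathbb R\cup\{+\infty\}$, not identically infinite, let $M(s)$ be the set of minimizers of $\Psi+F_s$.

**Definition 2.** A model $s$ is *selectable* if $M(s)$ is nonempty and all its elements vanish on $\bar T$. A selectable model is *inflated* if $s_ih_i<0$ for some $h\in M(s)$ and some $i\in T$.

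Here $h$ plays the role of $\beta-\hat\beta$, so inflation corresponds to $|\hat\beta_i|>|\beta_i|$. A *deletion map* on a subset of $\mathcal S_q$ sends each model to a member of $\mathcal S_{q-1}$ by setting one of its nonzero entries to zero.

**Proposition 1.** *For every $\Psi$, there is an injective deletion map from the inflated models in $\mathcal S_q$ to the models in $\mathcal S_{q-1}$ that are not selectable. In particular, at most a fraction $\Delta$ of $\mathcal S_q$ is inflated.*

### 2.1. A bound for every design

**Theorem 1.** *Let $\mathbf X$ be any design. For $s\in\mathcal R_q$, the only admissible set is $E=T$. There are injective deletion maps*

$$\mathcal D_q\setminus\mathcal R_q\to\mathcal S_{q-1}\setminus\mathcal D_{q-1},\qquad\mathcal L_q\setminus\mathcal R_q\to\mathcal S_{q-1}\setminus\mathcal L_{q-1}.$$

*Consequently,*

$$\frac{|\mathcal D_q\setminus\mathcal L_q|}{N_q}\le\frac{|\mathcal D_q\setminus\mathcal R_q|}{N_q}\le\Delta\Big(1-\frac{|\mathcal D_{q-1}|}{N_{q-1}}\Big)\le\Delta, \tag{2.6}$$

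*and the same holds with $\mathcal D$ and $\mathcal L$ interchanged.*

Thus, apart from a fraction $\Delta$ of all signed models, the Dantzig conditions can hold only with $E=T$, and only when they reduce to the Lasso condition. Outside that fraction, the hypotheses of Theorems 3 and 4 of Gai, Zhu and Lin (2013) can be met only in the special case treated by their Corollaries 1 and 2.

Because the maps are injective, other distributions on models are also covered. Write $s\succ s'$ if $s'$ arises from $s$ by deleting one entry.

**Corollary 1.** *For any design and any probability distribution $\pi$ on $\mathcal S_q$, both $\pi(\mathcal D_q\setminus\mathcal R_q)$ and $\pi(\mathcal L_q\setminus\mathcal R_q)$ are at most*

$$\sum_{s'\in\mathcal S_{q-1}}\max_{s\succ s'}\pi(s).$$

*If $\mathbf X$ is random with exchangeable columns, then for each fixed $s\in\mathcal S_q$,*

$$P(s\text{ belongs to exactly one of }\mathcal D_q,\mathcal L_q)\le\frac{2q}{p-q+1}.$$

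No moment or independence assumption is involved. When $q=o(p)$, any limit theorem for the probability of the Lasso condition under an exchangeable design therefore holds for the Dantzig conditions as well.

### 2.2. Sharpness of the bound

**Theorem 2.** *Let $q\ge3$, $p\ge q+2$ and $n\ge\min\{p+2,\ 256q^4\log p+6\}$. There is a standardized $n\times p$ design for which*

$$\min\big\{|\mathcal D_q\setminus\mathcal L_q|,\ |\mathcal L_q\setminus\mathcal D_q|\big\}\ge(2^{q-1}-2)\binom{p-3}{q-1}. \tag{2.7}$$

*If $n\ge p+2$, the design can be chosen with $C$ positive definite.*

As a fraction of $N_q$, the right side of (2.7) is

$$\Delta\,(1-2^{2-q})\,\frac{(p-q+1)(p-q)(p-q-1)}{p(p-1)(p-2)}.$$

So one design nearly attains both bounds of Theorem 1, and $p$ may be exponentially large in $n/q^4$.

For $n$ as in Theorem 2, consider the largest fraction of $\mathcal S_q$ on which the conditions disagree, over all standardized designs. This fraction lies between $q/(8p)$ and $2q/p$ whenever $3\le q\le p/2$. It equals $(1+o(1))q/p$ when $q\to\infty$ and $q/p\to0$.

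### 2.3. Sign recovery in finite samples

We now turn from the conditions to the estimators. A method *recovers* $s=\operatorname{sign}(\beta)$ if every solution of its program has sign $s$. The tuning parameter is nonrandom.

**Theorem 3.** *Let $\mathbf X$ be any design, and let $\varepsilon$ have a density on $\mathbb R^n$ that is symmetric about the origin. There is a subset of $\mathcal S_q$, depending only on $\mathbf X$ and containing at most $\Delta N_q$ models, such that the following holds for every $s\in\mathcal S_q$ outside it.*

*Suppose that $\operatorname{sign}(\beta)=s$ and that the Lasso at $\lambda$ recovers $s$ with probability greater than $1/2$. Then, on the event that it does so, (2.1) and (2.2) have the same unique solution.*

The proof uses the symmetry argument of Wainwright (2009) and a dual certificate of the kind used by James, Radchenko and Lv (2009). What is new is that such a certificate is available for all but a fraction $\Delta$ of models, whatever the design.

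The next result goes in the other direction. It does not assume the Dantzig conditions, so it also limits any weaker sufficient condition that might replace them.

**Theorem 4.** *Let $\mathbf X$ be standardized and $\varepsilon\sim N(0,\sigma^2I_n)$ with $\sigma>0$. Let $s$ be uniform on $\mathcal S_q$ and independent of $\varepsilon$, and let $\beta=\beta(s)$ be any vector with sign $s$. For $0<\alpha<1$, put*

$$R=\sigma\Big\{\sqrt{2q}+\sqrt{2q\log p+2\log(1/\alpha)}\Big\}.$$

*Then, for every $\lambda>0$,*

$$P\Big(\text{the Dantzig selector recovers } s\ \text{ and }\ \omega(s)>1+\frac{\sqrt n\,R}{\lambda}\Big)\le\Delta+\alpha. \tag{2.8}$$

Taking $\alpha=1/p$ gives the following.

**Corollary 2.** *In the setting of Theorem 4, suppose that $q/p\to0$ and $\lambda/(\sigma\sqrt{nq\log p})\to\infty$. If the Dantzig selector recovers $s$ with probability tending to one, then $\omega(s)\le1+o(1)$ with probability tending to one.*

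## 3. Examples

Both examples are direct calculations. The first shows the deletion map, and the second shows the mechanism behind Theorem 2.

**Example 1.** Take the population correlation matrix from the second simulation of Gai, Zhu and Lin (2013). It has $C_{13}=C_{23}=2/3$, and all other correlations are zero. The inverse of its leading $3\times3$ block is

$$\begin{pmatrix}5&4&-6\\4&5&-6\\-6&-6&9\end{pmatrix}.$$

We list only the first three coordinates of each model, the others being zero. Exactly six models of size two fail the Lasso condition:

$$\pm(1,1,0),\qquad\pm(0,-1,1),\qquad\pm(-1,0,1).$$

The first is case (b') of that simulation. Exactly six models in $\mathcal L_3$ are not regular:

$$\pm(1,1,1),\qquad\pm(1,-1,1),\qquad\pm(-1,1,1).$$

For instance, the inverse sends $(1,1,1)$ to $(3,3,-3)$. Deleting the coordinate whose sign is reversed maps the second list onto the first. Here the Lasso map of Theorem 1 is a bijection.

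**Example 2.** Let $C$ be the Gram matrix of the unstandardized vectors

$$x_0=(1,0,0),\quad u_1=(21,1,0),\quad u_2=(20.9,1,0.1),\quad u_3=(20.4,1,-0.1).$$

Let $s^{(i)}$ be the model with positive signs on $x_0$ and $u_i$. For $c=\pm1$, let $V^c_{ik}$ be the vector in the span of $x_0$ and $u_k$ that has inner product $1$ with $x_0$ and $c$ with $u_i$. Its coefficient is positive on $x_0$ and negative on $u_k$. The table gives its inner products with $u_1,u_2,u_3$, for $E=\{x_0,u_3\}$.

| Model | Condition | Vector | $u_1$ | $u_2$ | $u_3$ | Holds? |
|---|---|---|---|---|---|---|
| $s^{(1)}$ | Lasso | $V^+_{11}$ | 1 | 0.900 | 0.400 | yes |
| $s^{(1)}$ | (2.4) | $V^+_{13}$ | 1 | 1.100 | 0.200 | no |
| $s^{(1)}$ | (2.5) | $V^-_{31}$ | −0.400 | −0.500 | −1 | yes |
| $s^{(2)}$ | Lasso | $V^+_{22}$ | 1.297 | 1 | 0.894 | no |
| $s^{(2)}$ | (2.4) | $V^+_{23}$ | 0.899 | 1 | 0.098 | yes |
| $s^{(2)}$ | (2.5) | $V^-_{32}$ | −0.616 | −0.932 | −1 | yes |

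By Lemma A.1 below, no other $E$ is admissible for $s^{(1)}$. Hence $s^{(1)}\in\mathcal L_2\setminus\mathcal D_2$ and $s^{(2)}\in\mathcal D_2\setminus\mathcal L_2$. In Theorem 2, a single triple of nearly identical predictors has this effect on almost every model of size $q-1$ at once, when $q$ is large and $q/p$ is small.

## 4. Concluding Remarks

The Irrepresentable Conditions of the two methods are different, and neither implies the other. On any one design, however, they can differ on only a fraction of order $q/p$ of the signed models. For $q\le p/2$, the designs of Theorem 2 show that $q/p\to0$ is exactly the regime in which near-agreement holds universally.

Three questions remain.

1. Theorem 4 has vanishing slack only when $\lambda$ is much larger than $\sqrt q$ times the usual level $\sigma\sqrt{n\log p}$. We do not know whether this factor can be removed, and we have not treated data-driven choices of $\lambda$.
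2. The designs of Theorem 2 are nearly collinear. A bounded condition number may force a smaller gap.
3. When $q/p$ tends to a positive limit, our upper and lower constants do not match.

## Appendix: Proofs

**Proof of Proposition 1.** Let $s'$ be obtained from $s$ by deleting the entry $i$. For every $k\in\mathbb R^p$,

$$F_{s'}(k)-F_s(k)=s_ik_i+|k_i|\ge0,$$

with equality exactly when $s_ik_i\le0$. Hence, if some $h\in M(s)$ has $s_ih_i\le0$, then $\Psi+F_s$ and $\Psi+F_{s'}$ have the same minimum, and

$$M(s')=\{k\in M(s):s_ik_i\le0\}. \tag{A.1}$$

For each inflated $s$, choose $h\in M(s)$ and $i\in T$ with $s_ih_i<0$, and delete $i$. By (A.1), $h\in M(s')$. Since $h_i\ne0$, the model $s'$ is not selectable.

Also by (A.1), all elements of $M(s')$ vanish on $\bar T$. So $i$ is the only index outside the support of $s'$ at which some element of $M(s')$ is nonzero, and every such nonzero value has sign $-s_i$. Thus $s'$ determines $i$ and $s_i$, and the map is injective. ∎

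**Proof of Theorem 1.** We treat the two maps in turn.

*The Dantzig map.* Let $\Psi$ be zero on $\mathcal H=\{k:\|Ck\|_\infty\le1\}$ and infinite elsewhere. Let $E$ be admissible for $s$, with $\mu$ and $h$ as in (2.3). Then

$$(C\mu)_T=s_T,\qquad\|C\mu\|_\infty\le1,\qquad h\in\mathcal H,\qquad s^\top h=\mu^\top Ch=\|\mu\|_1. \tag{A.2}$$

For $k\in\mathcal H$,

$$F_s(k)=-\mu^\top Ck+\sum_{j\notin T}\{|k_j|+(C\mu)_jk_j\}\ge-\|\mu\|_1+\sum_{j\notin T}\{1-|(C\mu)_j|\}|k_j|. \tag{A.3}$$

Since $F_s(h)=-\|\mu\|_1$, we have $h\in M(s)$. By (2.4) and (A.3), every minimizer vanishes on $\bar T$. Thus every model that satisfies the Dantzig conditions, of any size, is selectable.

Suppose that $s$ is not inflated. Then $s^\top h=\|h\|_1$, and (A.2) gives

$$h^\top Ch\le\|h\|_1=\mu^\top Ch,\qquad\mu^\top C\mu\le\|\mu\|_1=\mu^\top Ch.$$

Adding these yields $(h-\mu)^\top C(h-\mu)\le0$. As $C$ is positive semidefinite, $Ch=C\mu$.

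In particular $(Ch)_T=s_T$, so (2.5) forces $T\subset E$, and hence $E=T$. It follows that $C_{T,T}$ is invertible and

$$\operatorname{sign}(C_{T,T}^{-1}s_T)=\operatorname{sign}(\mu_T)=(Ch)_T=s_T.$$

Moreover, (2.4) now reads $\omega(s)<1$. Therefore $s$ is regular.

So every model in $\mathcal D_q\setminus\mathcal R_q$ is inflated. Proposition 1 maps these models injectively to models that are not selectable, and the latter lie outside $\mathcal D_{q-1}$.

Now let $s$ be regular, and use (A.3) with $E=T$. A minimizer $k$ must vanish on $\bar T$ and satisfy $\mu^\top Ck=\|\mu\|_1$. Since $\operatorname{sign}(\mu_T)=s_T$, this gives $(Ck)_T=s_T$, so $k=\mu$. Hence $s$ is not inflated, and the preceding argument shows that every admissible set equals $T$.

*The Lasso map.* Take $\Psi(k)=k^\top Ck/2$. This is a strictly convex function of $\mathbf Xk$, and $F_s$ is convex. Hence, when $M(s)$ is nonempty, $Ck$ takes a single value $G(s)$ on it.

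If $s$ satisfies the Lasso condition, define $h^0$ by $h^0_T=C_{T,T}^{-1}s_T$ and $h^0_{\bar T}=0$. This vector meets the subgradient conditions for $\Psi+F_s$, so $h^0\in M(s)$. Consequently,

$$G(s)_T=s_T,\qquad|G(s)_j|<1\quad(j\notin T). \tag{A.4}$$

For $s\in\mathcal L_q\setminus\mathcal R_q$, choose $i\in T$ with $s_ih_i^0\le0$, and delete it to obtain $s'$. By (A.1), $h^0\in M(s')$, so $G(s')=G(s)$.

By (A.4), $i$ is the only index outside the support of $s'$ with $|G(s')_i|=1$, and $s_i=G(s')_i$. The map is therefore injective. Finally, $s'\notin\mathcal L_{q-1}$, since otherwise (A.4) applied to $s'$ would give $|G(s')_i|<1$.

The bounds (2.6) follow by counting, since $\mathcal R_q\subset\mathcal D_q\cap\mathcal L_q$. ∎

**Proof of Corollary 1.** Each $s'$ is the image of at most one $s$ under either map, and that $s$ satisfies $s\succ s'$. This gives the first claim.

For the second, suppose that $s$ has $q_+$ positive and $q_-$ negative entries. Let $\pi$ be uniform on the $p!/\{q_+!\,q_-!\,(p-q)!\}$ models of this type. The sum in the corollary then equals

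$$\frac{q_+}{p-q+1}+\frac{q_-}{p-q+1}=\frac q{p-q+1}.$$

By exchangeability, the probability of disagreement is the same for all models of this type. It therefore equals the expected $\pi$-measure of the set of disagreements, which is at most $2q/(p-q+1)$. ∎

**Lemma A.1.** *Suppose that $|E|=|T|$, that $C_{T,E}$ is invertible, and that $E$ satisfies (2.5) but not (2.4). Then no set is admissible for $s$.*

*Proof.* Let $\mu,h$ correspond to $E$, and suppose that $\tilde E$ is admissible, with vectors $\tilde\mu,\tilde h$. Both $h$ and $\tilde h$ vanish on $\bar T$, and both satisfy $\|C\,\cdot\|_\infty\le1$. Therefore

$$\|\mu\|_1=s^\top h=\tilde\mu^\top Ch\le\|\tilde\mu\|_1=s^\top\tilde h=\mu^\top C\tilde h\le\|\mu\|_1.$$

Thus $\tilde\mu^\top Ch=\|\tilde\mu\|_1$, and (2.5) forces $\tilde\mu$ to vanish outside $E$. Then $C_{T,E}\tilde\mu_E=s_T$, so $\tilde\mu=\mu$. This is impossible, because $\tilde\mu$ satisfies (2.4) and $\mu$ does not. ∎

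**Proof of Theorem 2.** Put $m=q-1\ge2$ and $p_0=p-3$.

*Step 1: the design.* Choose unit vectors $e_1,\dots,e_{p_0}\in\mathbb R^d$ with

$$|\langle e_i,e_j\rangle|\le\frac1{8m^2}\qquad(i\ne j).$$

If $n\ge p+2$, take $d=p_0$ and orthonormal vectors. Otherwise take $d=\lceil256m^4\log p\rceil$ and random sign vectors divided by $\sqrt d$. By Hoeffding's inequality, each pair violates the bound with probability at most $2p^{-2}$. There are fewer than $p^2/2$ pairs, so a valid choice exists. In both cases $n\ge d+5$.

Adjoin orthonormal vectors $g,w,z,z'$ orthogonal to $\mathbb R^d$, and put

$$x=\frac{w+z}{\sqrt2},\qquad r=\frac{w-z}{\sqrt2}.$$

Let $b_1,\dots,b_{p_0}$ be numbers with $|b_j|\le1/(2m)$, and let $a,\delta>0$ be small. They are chosen below, in this order. Define the unit vectors

$$x_j=c_jg+a(e_j+b_jw),\qquad c_j=\{1-a^2(1+b_j^2)\}^{1/2},\qquad 1\le j\le p_0,$$

$$u_k=(1-\delta^2\xi_k^2-\delta^4\gamma_k^2)^{1/2}\,x+\delta\xi_kz'+\delta^2\gamma_kr,\qquad k=1,2,3,$$

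where $\xi=(0,1,-1)$ and $\gamma=(0,-\tfrac12,-3)$.

Embed $\mathbb R^{d+4}$ isometrically in the orthogonal complement of $\mathbf 1_n$, and use these $p$ vectors, multiplied by $\sqrt n$, as columns. The design is standardized, and $C$ is the Gram matrix of the $x_j$ and $u_k$.

The coordinates of $u_1,u_2,u_3$ in the basis $(x,z',r)$ have determinant $-7\delta^3/2\ne0$. When the $e_j$ are orthonormal, all $p$ vectors are therefore independent, and $C$ is positive definite.

*Step 2: the choice of $b$ and $a$.* Call $s'\in\mathcal S_m$ *mixed* if its support $J$ lies in $\{1,\dots,p_0\}$ and both signs occur. There are $(2^m-2)\binom{p_0}m$ mixed models. Fix one of them.

The vectors $e_i$, $i\in J$, have a strictly diagonally dominant Gram matrix. So the vectors $x_i$, $i\in J$, together with $x$, are independent. For $c=\pm1$, there is thus a unique vector

$$V^c=\sum_{i\in J}\mu_ix_i-\theta x\qquad\text{with}\qquad\langle x_i,V^c\rangle=s_i'\ \ (i\in J),\qquad\langle x,V^c\rangle=c.$$

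Put $\nu_i=a^2\mu_i$, $A=\langle g,V^c\rangle$ and $W=a\langle w,V^c\rangle$. Taking inner products with $g$, $w$ and $x$ gives

$$\sum_{i\in J}c_i\nu_i=a^2A,\qquad W=\sum_{i\in J}b_i\nu_i-\frac{a\theta}{\sqrt2},\qquad W-\frac{a\theta}{\sqrt2}=\sqrt2\,ac. \tag{A.5}$$

Hence $W=\frac12\sum_ib_i\nu_i+ac/\sqrt2$. For every $j\le p_0$,

$$\langle x_j,V^c\rangle=c_jA+\sum_{i\in J}\Big(\langle e_j,e_i\rangle+\frac{b_jb_i}2\Big)\nu_i+\frac{ac\,b_j}{\sqrt2}. \tag{A.6}$$

The first equation of (A.5) and the equations (A.6) for $j\in J$ form a square linear system in $(A,\nu)$, with coefficients continuous in $a$. At $a=0$ it reads

$$\sum_{i\in J}\nu_i=0,\qquad A+\nu_j+\varphi_j=s_j'\quad(j\in J), \tag{A.7}$$

where, for all $j\le p_0$,

$$\varphi_j=\sum_{i\in J}\Big(\langle e_j,e_i\rangle-1_{\{i=j\}}+\frac{b_jb_i}2\Big)\nu_i.$$

Each coefficient in this sum is at most $1/(4m^2)$ in absolute value. Hence $\|\varphi\|_\infty\le\|\nu\|_\infty/(4m)$.

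Let $\bar s$ and $\bar\varphi$ be the averages of $s'$ and $\varphi$ over $J$. From (A.7),

$$A=\bar s-\bar\varphi,\qquad\nu_j=s'_j-(\bar s+\varphi_j-\bar\varphi)\quad(j\in J).$$

With a zero right side in (A.7), this would give $\|\nu\|_\infty\le2\|\varphi\|_\infty\le\|\nu\|_\infty/(2m)$, so that $\nu=0$ and $A=0$. The system is therefore nonsingular, and $(A,\nu)$ converges to its solution as $a\to0$.

That solution satisfies $\|\nu\|_\infty\le2+2\|\varphi\|_\infty$, which gives $\|\varphi\|_\infty\le1/(2m-1)<1/m$. Since $s'$ is mixed, $|\bar s|\le1-2/m$. Consequently

$$|A+\varphi_j|=|\bar s+\varphi_j-\bar\varphi|<1\qquad\text{for all } j\le p_0.$$

For $j\notin J$, the number $A+\varphi_j$ is the limit of (A.6). For $j\in J$, the inequality shows that $\nu_j$ has sign $s'_j$. Thus, for small $a$ and both values of $c$,

$$\operatorname{sign}(\mu_i)=s_i'\quad(i\in J),\qquad|\langle x_j,V^c\rangle|<1\quad(j\le p_0,\ j\notin J). \tag{A.8}$$

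Next, let $W_0=\frac12\sum_ib_i\nu_i$, evaluated at the solution of (A.7). Let $\nu^0$ be the solution of (A.7) for $b=0$. It is nonzero, because it has sign $s'_J$.

If $W_0=0$, the terms involving $b$ drop out of (A.7). Then $\nu=\nu^0$, and so $\sum_ib_i\nu_i^0=0$. Choose $b$ outside these finitely many hyperplanes, one for each mixed model. Then $W_0\ne0$ for every mixed $s'$.

By (A.5), $a\theta\to\sqrt2\,W_0$ as $a\to0$, for both values of $c$. Fix $a$ so small that, for every mixed $s'$ and both values of $c$, (A.8) holds and

$$\theta\operatorname{sign}(W_0)>7.$$

Replacing $s'$ by $-s'$ reverses the sign of $W_0$, and $\mathcal L_q$ and $\mathcal D_q$ are invariant under $s\mapsto-s$. It therefore suffices to treat the case $W_0>0$.

*Step 3: the choice of $\delta$.* For $i,k\in\{1,2,3\}$ and $c=\pm1$, let $V^c_{ik}$ be the vector in the span of $\{x_l:l\in J\}\cup\{u_k\}$ that satisfies

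$$\langle x_l,V^c_{ik}\rangle=s'_l\quad(l\in J),\qquad\langle u_i,V^c_{ik}\rangle=c.$$

At $\delta=0$, each $u_k$ equals $x$, and this is the nonsingular system that defines $V^c$. So, for small $\delta$, the system is nonsingular, and the coefficients of $V^c_{ik}$ converge to those of $V^c$. In particular, (A.8) holds for $V^c_{ik}$, and its coefficient on $u_k$ is $-\theta+o(1)<0$.

Since $r=x-\sqrt2\,z$ and $\langle z,V^c\rangle=-\theta/\sqrt2$, we have, as $\delta\to0$,

$$\langle x,V^c_{ik}\rangle=c+o(1),\qquad\langle r,V^c_{ik}\rangle=c+\theta+o(1),\qquad\langle z',V^c_{ik}\rangle=-\delta\xi_k\{\theta+o(1)\}.$$

Expanding $u_j-u_i$ in the basis $(x,z',r)$ now gives

$$\langle u_j,V^c_{ik}\rangle=c+\delta^2\Big[\theta\{\psi_k(j)-\psi_k(i)\}+c(\chi_j-\chi_i)+o(1)\Big], \tag{A.9}$$

where $\psi_k(j)=\gamma_j-\xi_j\xi_k$ and $\chi_j=\gamma_j-\xi_j^2/2$. Explicitly,

$$\psi_1=(0,-\tfrac12,-3),\quad\psi_2=(0,-\tfrac32,-2),\quad\psi_3=(0,\tfrac12,-4),\quad\chi=(0,-1,-\tfrac72).$$

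Distinct entries of each $\psi_k$ differ by at least $1/2$, entries of $\chi$ differ by at most $7/2$, and $\theta>7$. For small $\delta$, (A.9) therefore shows that $\langle u_j,V^c_{ik}\rangle$ is within $1/2$ of $c$, and that

$$\operatorname{sign}\big(\langle u_j,V^c_{ik}\rangle-c\big)=\operatorname{sign}\{\psi_k(j)-\psi_k(i)\}. \tag{A.10}$$

Fix one $\delta$ that works for all of the finitely many cases.

*Step 4: the two models.* For $i=1,2$, let $s^{(i)}\in\mathcal S_q$ be $s'$ together with a positive sign on $u_i$. By (A.8), the columns $x_j$ with $j\notin J$ satisfy all the inequalities needed below. Only $u_1,u_2,u_3$ need to be checked, and for these we use (A.10).

The Lasso condition for $s^{(i)}$ concerns inner products with $V^+_{ii}$. Both $\psi_1$ and $\psi_2$ have their maximum at $j=1$. Hence $s^{(1)}\in\mathcal L_q$ and $s^{(2)}\notin\mathcal L_q$.

For the Dantzig conditions, let $E$ consist of $J$ and the column $u_3$. The matrix $C_{T,E}$ is invertible by Step 3. The vector $\mu$ in (2.3) consists of the coefficients of $V^+_{i3}$, so its signs are $s'_J$ on $J$ and $-1$ on $u_3$. Hence $h$ consists of the coefficients of $V^-_{3i}$.

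Both $\psi_1$ and $\psi_2$ have their minimum at $j=3$, so (2.5) holds for both models. The maximum of $\psi_3$ is at $j=2$, so (2.4) holds for $s^{(2)}$ and fails for $s^{(1)}$. Thus $s^{(2)}\in\mathcal D_q$, and Lemma A.1 gives $s^{(1)}\notin\mathcal D_q$.

Every mixed $s'$ therefore yields one member of $\mathcal L_q\setminus\mathcal D_q$ and one member of $\mathcal D_q\setminus\mathcal L_q$. Distinct mixed models yield distinct members, which proves (2.7). ∎

**Lemma A.2.** *If every solution of (2.1), or every solution of (2.2), has sign $s$, then $\mathbf X_T$ has full column rank.*

*Proof.* Suppose that $k\ne0$ is supported on $T$ and $\mathbf Xk=0$. We may assume $s^\top k\le0$, and then $s_ik_i<0$ for some $i$. Move a solution in the direction $k$ until a coordinate in $T$ first vanishes. The fit is unchanged and the $\ell_1$ norm does not increase. This produces a solution whose sign is not $s$, a contradiction. ∎

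In the remaining proofs, $P_B$ is the orthogonal projection onto the span of the columns indexed by $B$, and $\omega_j=C_{j,T}C_{T,T}^{-1}s_T$.

**Proof of Theorem 3.** The exceptional set is $\mathcal L_q\setminus\mathcal R_q$, which has at most $\Delta N_q$ elements by Theorem 1. Let $\Omega$ be the event that the Lasso recovers $s$, and suppose that $P(\Omega)>1/2$.

We first show that $s\in\mathcal L_q$. By Lemma A.2, $C_{T,T}$ is invertible. On $\Omega$, a Lasso solution $b$ satisfies

$$\mathbf X_T^\top(y-\mathbf Xb)=\lambda s_T,\qquad\|\mathbf X^\top(y-\mathbf Xb)\|_\infty\le\lambda. \tag{A.11}$$

These imply

$$|\lambda\omega_j+(X^j)^\top(I-P_T)\varepsilon|\le\lambda\qquad(j\notin T). \tag{A.12}$$

There are three cases to exclude for $j\notin T$.

- If $|\omega_j|>1$, then (A.12) cannot hold for both $\varepsilon$ and $-\varepsilon$. Hence $P(\Omega)\le1/2$.
- If $|\omega_j|=1$ and $(I-P_T)X^j\ne0$, then (A.12) holds for both only on a hyperplane. Again $P(\Omega)\le1/2$.
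- If $|\omega_j|=1$ and $X^j=\mathbf X_Tk$, then $\omega_j=k^\top s_T$. For small $t>0$, setting $b_j=t\omega_j$ and subtracting $t\omega_jk$ from $b_T$ preserves the fit and the $\ell_1$ norm. Hence $\Omega$ is empty.

So $s\in\mathcal L_q$. If $s$ is not exceptional, it is regular.

Put $\mu_T=C_{T,T}^{-1}s_T$ and $\mu_{\bar T}=0$. On $\Omega$, the Lasso solution $b$ is feasible for (2.1). For any feasible $\tilde b$, regularity and (A.11) give

$$\mu^\top\mathbf X^\top(y-\mathbf X\tilde b)\le\lambda\|\mu\|_1=\mu^\top\mathbf X^\top(y-\mathbf Xb).$$

Therefore

$$\|\tilde b\|_1\ge(C\mu)^\top\tilde b\ge(C\mu)^\top b=\|b\|_1.$$

Equality in the first step forces $\tilde b_{\bar T}=0$, because $\omega(s)<1$. Equality in the second forces $\mathbf X_T^\top(y-\mathbf X\tilde b)=\lambda s_T$. Together they give $\tilde b=b$.

Thus each Lasso solution is the unique solution of (2.1), which proves the theorem. ∎

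**Proof of Theorem 4.** Write $b=\beta-h$. The constraint in (2.1) becomes $h\in\mathcal H_\varepsilon$, where

$$\mathcal H_\varepsilon=\{h:\|\mathbf X^\top(\mathbf Xh+\varepsilon)\|_\infty\le\lambda\}.$$

This convex set does not depend on $\beta$. Let $\Psi$ be zero on $\mathcal H_\varepsilon$ and infinite elsewhere. We discard three events.

(i) *The model $s$ is inflated for this $\Psi$.* Conditionally on $\varepsilon$, Proposition 1 bounds the probability of this event by $\Delta$.

(ii) *For some set $B$ with $|B|=q$, $\|P_{T\cup B}\varepsilon\|_2>R$.* A projection $P$ of rank at most $2q$ satisfies the standard Gaussian bound

$$P\{\|P\varepsilon\|_2>\sigma(\sqrt{2q}+\sqrt{2t})\}\le e^{-t}.$$

Condition on $s$, take $t=q\log p+\log(1/\alpha)$, and sum over at most $p^q$ sets $B$. The probability of this event is at most $\alpha$.

(iii) *For some set $K$ with $\operatorname{rank}(\mathbf X_K)>q$ and some $\zeta\in\{-1,1\}^K$, the equation $\mathbf X_K^\top(\mathbf X_Tk+\varepsilon)=\lambda\zeta$ has a solution $k\in\mathbb R^q$.* This confines $\mathbf X_K^\top\varepsilon$ to an affine space of dimension at most $q$, so it confines $\varepsilon$ to a proper affine subspace. There are finitely many choices of $(T,K,\zeta)$, so this event has probability zero.

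Suppose that none of these events occurs and that the Dantzig selector recovers $s$. Let $b=\beta-h$ be a solution.

In a neighborhood of $h$, we have $\|\beta-k\|_1=\|\beta\|_1+F_s(k)$. So $h$ is a local minimizer of $F_s$ on $\mathcal H_\varepsilon$, and by convexity $h\in M(s)$. If $k\in M(s)$, the points of the segment from $h$ to $k$ that are close to $h$ also give solutions of (2.1). They vanish on $\bar T$, and hence so does $k$.

Thus $s$ is selectable. Since it is not inflated, $s^\top h=\|h\|_1$.

By linear programming duality (see Dicker and Lin (2013), Lemma A1 in the arXiv version), there is $\mu\in\mathbb R^p$ such that $v=\mathbf X\mu$ satisfies

$$\mathbf X_T^\top v=s_T,\qquad\|\mathbf X^\top v\|_\infty\le1,\qquad v^\top(\mathbf Xh+\varepsilon)=\lambda\|\mu\|_1. \tag{A.13}$$

Put $f=\mathbf Xh$. Then $f^\top v=s^\top h=\|h\|_1$. Feasibility of $h$ and (A.13) give

$$f^\top(f+\varepsilon)\le\lambda\|h\|_1=\lambda f^\top v,\qquad\lambda^2v^\top v\le\lambda^2\|\mu\|_1=\lambda v^\top(f+\varepsilon).$$

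Adding the two inequalities yields

$$\|\lambda v-f\|_2^2\le\varepsilon^\top(\lambda v-f). \tag{A.14}$$

Let $K$ be the support of $\mu$. The last equation in (A.13) forces $\mathbf X_K^\top(f+\varepsilon)=\lambda\operatorname{sign}(\mu_K)$. Since (iii) does not occur, $\operatorname{rank}(\mathbf X_K)\le q$. Hence $\lambda v-f$ lies in the span of the columns in $T\cup B$, for some $B$ with $|B|=q$. Since (ii) does not occur, (A.14) gives $\|\lambda v-f\|_2\le R$.

Finally, $C_{T,T}$ is invertible by Lemma A.2. By (A.13),

$$P_Tv=\mathbf X_T(\mathbf X_T^\top\mathbf X_T)^{-1}s_T,$$

so $\omega_j=(X^j)^\top P_Tv$. As $(I-P_T)f=0$, we have $\|v-P_Tv\|_2\le R/\lambda$. Therefore, for $j\notin T$,

$$|\omega_j|\le|(X^j)^\top v|+\sqrt n\,\|v-P_Tv\|_2\le1+\frac{\sqrt n\,R}{\lambda}.$$

This proves (2.8). ∎
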